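# Limits of gap function descent for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster points of the gap function descent method solve a quasi-equilibrium problem if the bifunction is strictly ∇-monotone and the constraints meet active ∇-monotonicity, Slater, convexity and invariance conditions. We determine how far this conclusion can be strengthened for strongly ∇-monotone bifunctions whose diagonal gradient is smooth and Lipschitz. For each such bifunction on $\mathbb R^n$, the iterates converge under all those constraints if and only if $n\le2$. If the diagonal gradient is affine, they are bounded under all those constraints if and only if $n\le 2$ or its matrix is symmetric. Both negative parts come from smooth constraints with polyhedral values that force the method to follow a prescribed curve. Finally, moving boxes can carry the iterates to a distance exponential in $n$.

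## 1. Introduction

Strong monotonicity is the usual way to turn a statement about cluster points into convergence. A strongly monotone variational inequality has a unique solution and its regularized gap function has bounded sublevel sets, so descent methods converge (see [6], [5, Chapter 10] and, for equilibrium problems, [8]). Both properties may be lost in the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge0\quad\forall y\in C(x^*),\qquad (QEP)$$

whose feasible region moves with the point.

Gap functions for quasi-variational inequalities have been analysed, among others, in [7, 11]. Bigi and Passacantando [2] introduced the *active ∇-monotonicity* of the constraints and obtained a descent method for (QEP) whose cluster points are solutions. They observed that cluster points need not exist under their hypotheses and that strong monotonicity does not give uniqueness. Their global error bound [2, Theorem 7] yields boundedness, but its assumptions already force the set of fixed points of $C$ to be bounded (Remark 1). Uniqueness and convergence results such as [10, 12] require instead that the sets move slowly.

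The aim of this paper is to find what strong monotonicity adds when the constraints satisfy just the hypotheses of the convergence theorem in [2]. Suppose $f$ is strongly ∇-monotone and its diagonal gradient $F(x)=\nabla_yf(x,x)$ is smooth and Lipschitz.

- If $n\le2$, the iterates always converge.
- If $n\ge3$, then for *every* such $f$ some constraints make them oscillate along a whole arc of solutions. For $f(x,y)=\langle x,y-x\rangle$, the cluster set can be homeomorphic to any nonempty compact connected subset of $\mathbb R^{n-2}$.
- If $F$ is a gradient, they are always bounded. If $n\ge3$ and $F$ is affine with an asymmetry, however small, their distance from the solution set can tend to infinity.

Nonconvergent descent trajectories are known in smooth optimization [1], and for several methods in convex optimization [3]. Those examples build a pathological objective function, while here $f$ is given and only the constraints are built. The contrast between a planar obstruction and spatial helices has a precedent in the study of curves with a cone property [4], which suggested looking for it here.

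Section 2 recalls the method and gives a divergent example in closed form. Section 3 contains the general construction and the negative results. Section 4 proves the matching positive results.

## 2. Admissible constraints

The framework is that of [2], with inequality constraints only:

$$C(x)=\{y\in\mathbb R^n: g_i(x,y)\le0,\ i=1,\dots,m\},\qquad X=\{x:x\in C(x)\}.$$

The bifunctions $f$ and $g_i$ are continuously differentiable and convex in $y$, and $f(x,x)=0$. We write $d=y-x$ and $B(x)=C(x)-x$. For any bifunction $g$, let

$$\dot g(x,d)=\langle\nabla_xg(x,x+d)+\nabla_yg(x,x+d),d\rangle .$$

This is the derivative of $x\mapsto g(x,x+d)$ along $d$, with $d$ kept fixed. The bifunction $f$ is *strictly ∇-monotone* if $\dot f(x,d)>0$ whenever $d\ne0$.

Fix a continuously differentiable bifunction $h\ge0$, strongly convex in $y$ uniformly in $x$, with $h(x,x)=0$, $\nabla_yh(x,x)=0$ and $\dot h\ge0$. Set

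$$H(x,d)=f(x,x+d)+h(x,x+d),\qquad \varphi(x)=-\min\{H(x,d):d\in B(x)\},$$

and let $d(x)$ be the minimizer. Convexity gives $\langle F(x),d\rangle\le H(x,d)$. A point $x\in X$ solves (QEP) if and only if $d(x)=0$, or equivalently $\langle F(x),d\rangle\ge0$ for all $d\in B(x)$.

We call $C$ *admissible* if $X$ is nonempty and convex and, at each $x\in X$,

- $C(x)\subseteq X$;
- some $d$ is *strictly feasible*, that is, $g_i(x,x+d)<0$ for all $i$;
- $\dot g_i(x,d)\ge0$ whenever $d\in B(x)$ and $g_i(x,x+d)=0$ (active ∇-monotonicity).

Given $\beta,\gamma\in(0,1)$ and $x^0\in X$, the *Algorithm* sets

$$x^{k+1}=x^k+t_k\,d(x^k),\tag{1}$$

where $t_k$ is the largest of $1,\gamma,\gamma^2,\dots$ such that $\varphi(x^{k+1})\le\varphi(x^k)-\beta t_k^2\|d(x^k)\|$. A run that reaches a solution is continued as a constant sequence.

THEOREM 1 ([2, Theorem 6]). *If $f$ is strictly ∇-monotone and $C$ is admissible, then the Algorithm is well defined and every cluster point of $\{x^k\}$ solves (QEP).*

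Our strengthened assumption on the bifunction is the following.

**(A)** *$F$ is $C^\infty$ and $L$-Lipschitz, and $\dot f(x,d)\ge\mu\|d\|^2$ for some $\mu>0$ and all $x,d\in\mathbb R^n$.*

Under (A), integration gives $f(x+u,x+u+tu)-f(x,x+tu)\ge\mu t\|u\|^2$ for $t>0$. Dividing by $t\downarrow0$ shows that $F$ is $\mu$-strongly monotone. For $f(x,y)=\langle F(x),y-x\rangle$ the two monotonicity conditions coincide.

REMARK 1. Conditions a) and b) of [2, Theorem 7] imply $\mu\|x-x^*\|^2\le\langle F(x)-F(x^*),x-x^*\rangle\le2L_1\|x-x^*\|$ on $X$. Hence that error bound applies only when $X$ is bounded.

The next example shows the mechanism behind the negative results. One coordinate can only increase, and the constraints tighten so quickly along it that they satisfy active ∇-monotonicity while obstructing the approach to the solutions.

EXAMPLE 1. Let $x=(w,z)\in\mathbb R^2\times\mathbb R$, let $J$ be the rotation by $\pi/2$, and let $0<\omega\le1$. Take $F(x)=(w+\omega Jw,z)$, $f=\langle F(x),d\rangle$ and $h=\|d\|^2/2$. With $b(z)=\exp(-z-e^z)$ and $\rho=-b'=(1+e^z)b$, set

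$$g_1=\|d\|^2-\rho(z)d_z,\qquad g_2=-\langle w,d_w\rangle-b(z).$$

Then $X=\mathbb R^3$ and $(0,0,\rho/2)$ is strictly feasible. Moreover, $\dot g_1=b''d_z^2\ge0$ and $\dot g_2=\rho d_z-\|d_w\|^2\ge-g_1$. Thus $C$ is admissible. The solutions are the points with $w=0$ and $z\ge0$.

Suppose $\|w\|\ge1$ and $z\ge1$, so that $\rho\le1$, and put $\sigma=\omega\rho/(6z)$. The vector $(-\sigma Jw/\|w\|,\,2\sigma^2/\rho)$ is feasible, and there

$$H\le-\omega\sigma\|w\|+3z\sigma^2/\rho\le-\omega\sigma\|w\|/2 .$$

Since $H(x,d)\ge-2\|w\|\|d\|$ on $B(x)$, the minimizer satisfies $\|d\|\ge\omega\sigma/4$. Hence $\omega^4\rho/(576z^2)\le d_z\le1$. As $b\le e^{-z}\rho$, the second constraint gives

$$\|w+td_w\|^2\ge\|w\|^2-2tb\ge\|w\|^2-1152\,e\,\omega^{-4}\int_z^{z+td_z}s^2e^{-s}\,ds\qquad(0<t\le1).$$

If $\|w^0\|\ge2$ and $z^0$ is large enough, induction yields $\|w^k\|\ge1$ for all $k$. By Theorem 1 there is no cluster point, so $\|x^k\|\to\infty$.

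## 3. Prescribed trajectories

Throughout this section $z$ denotes the last coordinate $x_n$. A *guiding curve* is a $C^\infty$ map $\xi:[z_0,\zeta)\to\mathbb R^n$, with $\zeta\le+\infty$, which is bounded if $\zeta$ is finite and satisfies

$$\xi_n(z)=z,\qquad\langle F(\xi(z)),\xi'(z)\rangle<0,\qquad F_n(\xi(z))\ge c\,(1+\|F(\xi(z))\|)\tag{2}$$

for some constant $c>0$.

### 3.1. Construction of the constraints

A positive function on $I=(-\infty,\zeta)$ is called a *threshold* if it is bounded away from zero on $(-\infty,z]$ for each $z<\zeta$. A function on $I$ is called *flat* if its extension by zero to $\mathbb R$ is $C^\infty$. When $\zeta=+\infty$, flat just means smooth.

LEMMA 1. *Given a threshold $\theta$ and finitely many $u_l\in C^\infty(I)$, there is a flat nonincreasing $\eta>0$ on $I$ such that $\eta+|\eta'|\le\theta$ and each $\eta u_l$ is flat.*

PROOF. Take $z_j\uparrow\zeta$ and smooth nonincreasing functions $\chi_j\geq 0$, constant near $-\infty$ and positive exactly on $(-\infty,z_j)$. Choose $c_j>0$ so small that $c_j(\chi_j+|\chi_j'|)\le2^{-j}\theta$ and that the derivatives of order at most $j$ of $c_j\chi_j$ and $c_j\chi_ju_l$ are bounded by $2^{-j}$ on $[-j,\infty)$. Then $\eta=\sum_{j\ge1}c_j\chi_j$ has the required properties. □

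THEOREM 2. *Let $n\geq 2$, let $F$ be $C^\infty$, let $\xi$ be a guiding curve and let $\varepsilon:[z_0,\zeta)\to(0,\infty)$ be continuous. There are $C^\infty$ bifunctions $g_i$, affine in $y$, and a set $T$ with nonempty interior such that the following hold.*

*a) $C$ is admissible and $X=\mathbb R^n$. A point with $z<\zeta$ solves (QEP) if and only if $F(x)$ is a nonnegative multiple of $e_n$.*

*b) If $x^0\in T$ and (1) holds with arbitrary $t_k\in(0,1]$, then $\{z^k\}$ increases strictly in $[z_0,\zeta)$ and*
$$\|x^k-\xi(z)\|\le\varepsilon(z^k)\qquad\forall z\in[z^k,z^{k+1}].$$

*c) In b), $z^k\to\zeta$ if $\sum t_k=\infty$ or if all the cluster points of $\{x^k\}$ solve (QEP).*

PROOF. *Step 1: auxiliary functions.* Extend $\xi$ smoothly to $I$, keeping $\xi_n(z)=z$, and let $Z$ be the closure of $\xi([z_0,\zeta))$. Choose a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ near $Z$ and is supported in

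$$\{x:\ \operatorname{dist}(x,Z)<1,\ \ F_n(x)>c(1+\|F(x)\|)/2\}.$$

Its support meets each half-space $\{x_n\le z\}$ in a compact set. The smooth field

$$G=e_n+\psi\,(F/F_n-e_n)$$

satisfies $G_n=1$ and $\sum_{i<n}|G_i|\le\Lambda$ for some constant $\Lambda\ge1$.

By (2), compactness and Lemma 1, there is a smooth $\nu>0$ on $I$ with the following property. If $z\in[z_0,\zeta)$, $\|x-\xi(z)\|\le\nu(z)$ and $\|u\|\le4\nu(z)$, then

$$2\nu(z)\le\varepsilon(z),\qquad\psi(x)=1,\qquad\langle F(x),\xi'(z)+u\rangle<0 .$$

Take a smooth $\delta>0$ with $\delta+|\delta'|\le\nu$, put $\lambda=4\nu/\delta$, and define

$$T=\{x:\ z\in[z_0,\zeta),\ \|x-\xi(z)\|\le\delta(z)\},$$
$$V(x)=e_n+\psi(x)\,[\,\xi'(z)-e_n-\lambda(z)(x-\xi(z))\,]\qquad(z<\zeta).$$

Then $V_n=1$. On $T$ we have $G=F/F_n$, $V=\xi'-\lambda(x-\xi)$ and $\langle G,V\rangle<0$.

Apply Lemma 1 with the components of $\xi'$, $\lambda$ and $\lambda\xi$ as the $u_l$. This gives a flat $\kappa>0$ such that $\kappa(z)\|V(x)\|\le1/8$ and $\kappa V$ extends smoothly by zero to $\mathbb R^n$. In particular $\kappa\le1/8$. Finally, choose a smooth $P>0$ on $I$ with

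$$P(z)\ge2\Lambda\|V(x)\|/|\langle G(x),V(x)\rangle|\qquad\forall x\in T.$$

*Step 2: the constraints.* Let $b>0$ be a function on $I$, fixed below, such that $b$ and $Pb$ are flat. For all $i<n$ and both signs, impose

$$-d_n\le0,\tag{3}$$
$$\pm2\Lambda d_i-d_n-Pb\le0,\tag{4}$$
$$\kappa\,(\pm d_i-b/(4\Lambda))-d_n\le0,\tag{5}$$
$$-\langle G,d\rangle\pm\kappa\,(d_i-V_id_n)-b\le0.\tag{6}$$

The coefficients are evaluated at $x$ or at $z=x_n$, and $\kappa$, $\kappa V$, $b$, $Pb$ vanish for $z\ge\zeta$. At every $x$ the vector $0$ is feasible and $e_n$ is strictly feasible. If $z<\zeta$, only (3) is active at $d=0$, which gives the description of the solutions in a).

*Step 3: active ∇-monotonicity.* Let $d\in B(x)$ and $D=\max_{i<n}|d_i|$.

If $z\ge\zeta$, then $\dot g=0$ for (3)–(5). Moreover, (4) gives $\langle G,d\rangle\ge d_n-\Lambda D\ge d_n/2$. Hence (6) is active only at $d=0$, where $\dot g=0$.

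Now let $z<\zeta$ and suppose $-b'\ge Mb$ for a function $M\geq 0$ on $I$. For (3), $\dot g=0$. For (4), $\dot g=-(Pb)'d_n$, which is nonnegative if $M\ge P'/P$.

If (5) is active, then $r:=\pm d_i-b/(4\Lambda)=d_n/\kappa\ge d_n$. Constraint (4) gives $2r\le r+Pb$, so $0\le r\le Pb$. Hence

$$\dot g=\big(\kappa'r-\kappa b'/(4\Lambda)\big)d_n\ge0\qquad\text{if } M\ge4\Lambda P|\kappa'|/\kappa .$$

If (6) is active, then $0<b\le(9\Lambda D-7d_n)/8$. Together with (4), this gives $d_n\le2Pb$ and $D\le2Pb$. It also gives $D\ge b/(2\Lambda)$, so that $d_n\ge\kappa b/(4\Lambda)$ by (5). Therefore

$$\|d\|^2\le4nP^2b^2\le16n\Lambda P^2\kappa^{-1}\,b\,d_n .$$

Let $N(z)$ be the supremum over $\{x_n=z\}$ of the norms of the Jacobians of the fields $G\mp\kappa(e_i-V_ie_n)$. These fields depend only on $z$ outside the support of $\psi$, so $N$ is locally bounded. Thus

$$\dot g\ge-N\|d\|^2-b'd_n\ge0\qquad\text{if } M\ge16n\Lambda P^2N/\kappa .$$

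All three lower bounds on $M$ are locally bounded on $I$ and do not involve $b$. Fix a smooth $M\geq 0$ above them and set

$$b(z)=\eta(z)\exp\Big(-\int_{z_0}^zM\Big),$$

with $\eta$ given by Lemma 1. Then $-b'\ge Mb$, the functions $b$ and $Pb$ can be made flat, and a) holds. We are still free to keep $b$ below any threshold on $[z_0,\zeta)$.

*Step 4: the direction in $T$.* Put $\sigma=\min\{1/2,\ \nu\kappa^2/(4n\Lambda)\}$. The part of $T$ below any level smaller than $\zeta$ is compact. Hence a suitable threshold for $b$ guarantees, for all $x\in T$, $\|u\|\le Pb$ and $0\le\Delta\le Pb$,

$$H(x,u)\le\langle F(x),u\rangle+\sigma F_n(x)\|u\|/P,\tag{7}$$

$$\begin{gathered}z+\Delta<\zeta,\qquad\lambda\Delta\le1,\qquad\delta(z+\Delta)\ge\delta(z)-2\nu\Delta,\\ \|\xi(z+\Delta)-\xi(z)-\Delta\xi'(z)\|\le\nu\Delta,\qquad\|\xi(z+\Delta)-\xi(z)\|\le\nu .\end{gathered}\tag{8}$$

Let $x\in T$. The vector $d^*=bV/|\langle G,V\rangle|$ satisfies (3)–(6) and $\|d^*\|\le Pb$. For $d=d(x)$, inequality (7) gives

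$$\langle F(x),d\rangle\le H(x,d)\le H(x,d^*)\le-(1-\sigma)F_n(x)\,b .$$

Thus $\langle G,d\rangle\le-(1-\sigma)b$, and so $d_n+b/2\le\Lambda D$. Constraints (4) and (5) now yield

$$\kappa b/(4\Lambda)\le d_n\le Pb.\tag{9}$$

In particular, $T$ contains no solution. Constraint (6) yields $\kappa|d_i-V_id_n|\le\sigma b$, whence

$$\|d-d_nV\|\le n\sigma b/\kappa\le\nu d_n.\tag{10}$$

*Step 5: invariance of $T$.* Let $t\in(0,1]$ and $\Delta=td_n$. Then

$$x+td-\xi(z+\Delta)=(1-\lambda\Delta)(x-\xi(z))+t(d-d_nV)-[\xi(z+\Delta)-\xi(z)-\Delta\xi'(z)].$$

By (8)–(10), its norm is at most $\delta(z)-4\nu\Delta+2\nu\Delta\le\delta(z+\Delta)$. Hence $x+td\in T$. Part b) follows from the last inequality in (8) and $\delta+\nu\le\varepsilon$.

If $\lim z^k<\zeta$, then (9) forces $\sum t_k<\infty$. The sequence also has a cluster point in $T$, which is not a solution. This proves c). □

REMARK 2. Theorem 2 is invariant under affine changes of variables $x=\bar x+Q\tilde x$, which replace $F$ by $Q^{\mathsf T}F$. Its proof also allows $h$ to be replaced at step $k$ by $\alpha_kh$, with arbitrary $\alpha_k\in(0,1]$. Thus neither different stepsizes in $(0,1]$ nor a vanishing regularization lets the iterates leave $T$.

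### 3.2. Oscillation and divergence

By Theorem 1, part c) of Theorem 2 applies to the Algorithm for all $\beta$ and $\gamma$. It remains to choose the curves.

COROLLARY 1. *Suppose (A) holds and $n\ge3$. For some admissible $C$ and a nonempty open set of starting points, the Algorithm generates bounded sequences whose cluster set is a nondegenerate arc.*

PROOF. Take a point where $F\ne0$ as the origin, and choose orthonormal axes such that $F(0)=a(e_1+e_n)$ with $a>0$. Near $(0,0)$, let $u(v,z)$ solve

$$\partial_vu=-(F_2/F_1)(u,v,0,\dots,0,z),\qquad u(0,z)=-2z,$$

and put $\Sigma(v,z)=(u(v,z),v,0,\dots,0,z)$. Then $\langle F(\Sigma),\partial_v\Sigma\rangle=0$ identically, while $\langle F(\Sigma),\partial_z\Sigma\rangle=-a$ at the origin. On a small square $|v|,|z|\le r$ the latter product is negative and $F_n(\Sigma)\ge a/2$. Hence

$$\xi(z)=\Sigma(r\sin(1/z),z),\qquad z\in[-r,0),$$

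is a guiding curve, whose limit set is the arc $\Sigma([-r,r],0)$. Apply Theorem 2 with $\varepsilon(z)=|z|$. □

COROLLARY 2. *Let $n\ge3$ and $f(x,y)=\langle x,y-x\rangle$. For each nonempty compact connected subset $\Gamma$ of the unit sphere of $\mathbb R^{n-1}$, there is an admissible $C$ such that $\Gamma\times\{1\}$ is the cluster set of the Algorithm for a nonempty open set of starting points.*

PROOF. The open $1/j$-neighbourhood of $\Gamma$ in the sphere is path connected. It therefore contains a smooth loop, based at a fixed point of $\Gamma$, that passes within $1/j$ of every point of $\Gamma$. Joining these loops with pauses gives a smooth curve $u$ on the sphere, defined on $[1/2,1)$, whose limit set is $\Gamma$. The curve $\xi(z)=(\sqrt{3-2z^2}\,u(z),z)$ is guiding, since $\|\xi(z)\|^2=3-z^2$. Apply Theorem 2 with $\varepsilon(z)=1-z$. □

COROLLARY 3. *Suppose (A) holds, $n\ge3$ and $F$ is affine with a nonsymmetric matrix. For some admissible $C$ the solution set is a half-line, and the distance of the iterates from it tends to infinity for a nonempty open set of starting points.*

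PROOF. After an affine change of variables, $F(x)=x+Wx$ with $W\ne0$ skew-symmetric. We may also suppose that $W$ acts as $\omega J$, with $\omega\ne0$, on the plane of $e_1$ and $e_2$. The orthogonal complement of this plane is then invariant. Let

$$\xi(z)=(z\cos\vartheta,\ z\sin\vartheta,\ 0,\dots,0,\ z),\qquad\vartheta=-\tfrac3\omega\log z,\quad z\ge1 .$$

Then $\langle F(\xi),\xi'\rangle=2z+\omega z^2\vartheta'=-z$, $F_n(\xi)=z$ and $\|F(\xi)\|=O(z)$, so $\xi$ is guiding. Apply Theorem 2 with $\varepsilon=1$. The solutions form the half-line generated by $(\mathrm{Id}+W)^{-1}e_n$, on which $x_1=x_2=0$. Its distance from $x^k$ is at least $z^k-1$, which tends to infinity. □

### 3.3. Moving boxes

The constraints above are not among the model classes of [2, Proposition 1]. However, the simplest of those classes already rules out any dimension-free bound on the iterates.

PROPOSITION 1. *Let $\omega\ge2$, $h=\|d\|^2/2$ and $f=\langle F(x),d\rangle$, where $F(x)=Ax-e_1$ and*
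$$(Ax)_i=x_i-\omega x_{i-1}+\omega x_{i+1}\qquad(x_0=x_{n+1}=0).$$
*Thus (A) holds with $\mu=1$ and $L=1+2\omega$. For some $C(x)=x+\prod_i[0,b_i]$ with all $b_i>0$, a solution lies in the unit ball, but the Algorithm started at $0$ eventually satisfies $x^k_n\ge\frac12(\omega/2)^{n-1}$.*

PROOF. Any such $C$ is admissible, and the solutions are the points with $F(x)\ge0$. One of them is $A^{-1}e_1$, whose norm is at most $1$. Set $T_0=0$, $b_1=1/4$ and

$$r_i=\tfrac12(\omega/2)^{i-1},\qquad T_i=T_{i-1}+r_i/b_i+1,\qquad b_{i+1}=1/(4\omega T_i).$$

Since $d_i(x)=\min\{b_i,\max\{0,-F_i(x)\}\}$, the coordinates are nondecreasing and $x_i^k\le b_i\tau_k$, where $\tau_k=\sum_{j<k}t_j$.

Starting from $k_0=0$, we find indices $k_i$ with $x_i^{k_i}\ge r_i$ and $\tau_{k_i}\le T_i$. If $k\ge k_{i-1}$, $x_i^k<r_i$ and $\tau_k\le T_i$, then

$$-F_i(x^k)\ge2r_i-r_i-1/4\ge1/4\geq b_i .$$

So $x_i$ grows at rate $b_i$ with respect to $\tau$, and $\tau_k<T_i-1$ as long as $x_i^k<r_i$. If this lasted forever, the sequence would converge to a point with $F_i<0$, contradicting Theorem 1. Hence $k_i$ exists. □

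## 4. Convergence and boundedness

Let $s^k=x^{k+1}-x^k$ be the steps of the Algorithm. Strong convexity bounds $\|d(x^k)\|^2$ by a fixed multiple of $\varphi(x^k)\le\varphi(x^0)$. The line search gives $\beta\sum t_k^2\|d(x^k)\|\le\varphi(x^0)$. Therefore

$$\langle F(x^k),s^k\rangle\le0,\qquad\sum_k\|s^k\|^2<\infty.\tag{11}$$

In particular $s^k\to0$, so the cluster set of a bounded run is connected.

PROPOSITION 2. *Suppose (A) holds, $C$ is admissible and $F=\nabla\theta$. Then $\{x^k\}$ is bounded and $\theta$ is constant on its cluster set. If $n=1$, the sequence converges.*

PROOF. By (11), $\theta(x^{k+1})\le\theta(x^k)+L\|s^k\|^2/2$ with summable errors. Since $\theta$ is strongly convex, the sequence is bounded and $\theta(x^k)$ converges. If $n=1$, each level set of $\theta$ has at most two points. □

The planar case rests on a geometric consequence of admissibility: feasible vectors remain feasible when the base point moves backwards along them. The proof is an invariance argument of the kind introduced by Nagumo [9].

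LEMMA 2. *Let $C$ be admissible, $\ell>0$, $x\in X$, $d\in B(x)$ and $x-\ell d\in X$. If both points lie in $\operatorname{int}X$, or if $d$ is strictly feasible at $x$, then $d\in B(x-\ell d)$.*

PROOF. In the first case the whole segment lies in $\operatorname{int}X$. Since the graph of $B$ is closed, it suffices to prove $d\in B(x-sd)$ for small $s>0$.

Let $\hat d$ be strictly feasible throughout a ball $N\subseteq X$ centred at $x$. For $\eta\in(0,1)$, solve

$$p'=-u,\qquad u'=\eta(\hat d-u),\qquad p(0)=x,\qquad u(0)=d+\eta(\hat d-d).$$

Then $u(s)\in[d,\hat d]$, so $p(s)\in N$ on an interval $[0,s_0]$ that does not depend on $\eta$. The functions $g_i(p,p+u)$ are negative at $s=0$. At a first time when one of them vanished, its derivative would be

$$-\dot g_i(p,u)+\eta\langle\nabla_yg_i(p,p+u),\hat d-u\rangle\le\eta\,g_i(p,p+\hat d)<0,$$

which is impossible. Thus $u(s)\in B(p(s))$ on $[0,s_0]$, and the claim follows as $\eta\downarrow0$.

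In the second case, $X$ has an interior point because it contains $C(x)$. Contract the segment slightly towards that point. It stays parallel to $d$, and $d$ stays feasible at the image of $x$. Apply the first case and pass to the limit. □

THEOREM 3. *Suppose (A) holds, $n=2$ and $C$ is admissible. Then the Algorithm converges to a solution of (QEP) from every $x^0\in X$.*

PROOF. Translate the unique zero of $F$ to the origin. Then $\langle F(x),x\rangle\ge\mu\|x\|^2$ and $\|F(x)\|\le L\|x\|$.

*Step 1: a barrier.* We find a ray $R$ from the origin that contains no nonzero solution and such that, for each $\epsilon>0$, only finitely many segments $[x^k,x^{k+1}]$ meet $R\cap\{\|x\|\ge\epsilon\}$.

If $0\notin X$, take a ray that misses the closed convex set $X$. Otherwise, take a closed disc $E\not\ni0$ of vectors that are strictly feasible at $0$. Let $R$ be the axis of the cone $K=\{-\ell e:\ell>0,\ e\in E\}$. If $x=-\ell e\in K\cap X$, then $e\in B(x)$ by Lemma 2. Assumption (A) and $\dot h\ge0$ give

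$$\langle F(x),e\rangle<0,\qquad\varphi(x)\ge-H(x,e)\ge\mu\ell\|e\|^2-H(0,e).$$

So $K$ contains no solution, and the iterates lying in $K$ are bounded. If there are infinitely many of them, they tend to $0$ by Theorem 1. Since $s^k\to0$, the ray $R$ has the required property.

*Step 2: a potential.* On the complement of $R$, use coordinates $x=e^\rho(\cos\vartheta,\sin\vartheta)$ with $|\vartheta|<\pi$, rotating the axes if needed. The curves orthogonal to $F$ solve

$$d\rho/d\vartheta=-\langle F(x),Jx\rangle/\langle F(x),x\rangle .$$

The right-hand side is bounded by $L/\mu$, and its derivative in $\rho$ is bounded as well. Let $\Theta(x)$ be the value at $\vartheta=0$ of the solution through $x$. Then $\partial_\rho\Theta$ lies between two positive constants. Hence, for some $M>0$,

$$|\Theta(x)-\log\|x\||\le\pi L/\mu,\qquad\nabla\Theta=aF,\qquad M^{-1}\le a(x)\|x\|^2\le M .$$

If $[x^k,x^{k+1}]$ avoids $R$ and $\{\|x\|<\epsilon\}$, then

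$$\Theta(x^{k+1})-\Theta(x^k)\le a_k\langle F(x^k),s^k\rangle+ML\epsilon^{-2}\|s^k\|^2,\tag{12}$$

where $a_k$ is the mean of $a$ over the segment.

Fix $\epsilon>0$. From some index on, $\|s^k\|\le\epsilon$, inequality (12) applies whenever $\|x^k\|\ge2\epsilon$, and its last terms sum to at most $1$. Summing (12) over consecutive indices with $\|x^k\|\ge2\epsilon$ gives

$$\|x^k\|\le e^{1+2\pi L/\mu}\max\{\|x^j\|,3\epsilon\}$$

for all large $j$ and all $k\ge j$. Thus the sequence is bounded, and it converges to $0$ if $0$ is a cluster point.

If $0$ is not a cluster point, (11) and (12) show that $\Theta(x^k)$ converges and

$$\sum_k|\langle F(x^k),s^k\rangle|<\infty.\tag{13}$$

The cluster set $\Gamma$ then misses $R$ and is a compact connected subset of one level curve of $\Theta$. Suppose, by contradiction, that it is a nondegenerate arc.

*Step 3: limit directions.* Let $p$ be an inner point of the arc and $u$ either unit tangent at $p$. We claim that $(x^k,s^k/\|s^k\|)\to(p,u)$ along a subsequence.

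The angles of the iterates cross every small interval around the angle of $p$ infinitely often in both senses, with increments tending to zero. Hence the steps that start in this interval and turn in the sense of $u$ have infinite total length. By (13), for each $\eta>0$ the steps with $|\langle F(x^k),s^k\rangle|\ge\eta\|s^k\|$ have finite total length. Shrinking the interval and $\eta$ proves the claim.

*Step 4: the contradiction.* Fix an inner point $\bar x$ of $\Gamma$ and a vector $e$ that is strictly feasible at $\bar x$. Since $\bar x$ is a solution, $\langle F(\bar x),e\rangle>0$.

Parametrize $\Gamma$ by a regular curve $c$. Differentiating $\langle F(c),c'\rangle=0$ gives $\langle F(c),c''\rangle\le-\mu\|c'\|^2$. In a frame centred at $\bar x$ with $F(\bar x)$ pointing upwards, $\Gamma$ is therefore locally the graph of a strictly concave function with its maximum at $\bar x$.

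Let $x_\pm\in\Gamma$ have abscissae $\pm r$. For small $r$, the point $\bar x$ is interior to the triangle with vertices $x_-$, $x_+$ and $\bar x+e$, which lies in $X$. So there is an open disc $N\subseteq X$ around $\bar x$ on which $e$ is feasible.

Let $u_\pm$ be the tangents at $x_\pm$ that point away from $\bar x$. After decreasing $r$, the points $x_\pm$ lie in $N$, the open rays $x_\pm-\ell u_\pm$ $(\ell>0)$ cross transversally in $N$, and $u_-,u_+,e$ positively span the plane. These properties are stable under small perturbations. By Step 3, there are iterates $p_\pm\in N$ such that

- the open rays $p_\pm-\ell\,d(p_\pm)$ meet at a point $q\in N$;
- $d(p_-)$, $d(p_+)$ and $e$ positively span the plane;
- $\langle F(\bar x),p_+-\bar x\rangle<0$.

By Lemma 2, $B(q)$ contains $d(p_-)$, $d(p_+)$ and $e$, so $0\in\operatorname{int}B(q)$. Convexity and the Slater condition give $g_i(q,q)<0$ for all $i$. Hence $0\in\operatorname{int}B(q')$ for all $q'$ near $q$.

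For each such $q'$, a positive multiple of $q'-p_+$ lies in $B(q')$, and therefore in $B(p_+)$ by Lemma 2. These directions fill a neighbourhood of the direction of $-d(p_+)$. As $d(p_+)\in B(p_+)$, we obtain $0\in\operatorname{int}B(p_+)$.

One more application of Lemma 2 puts a positive multiple of $p_+-\bar x$ in $B(\bar x)$. Since $\langle F(\bar x),p_+-\bar x\rangle<0$, the point $\bar x$ is not a solution, which contradicts Theorem 1. □

Corollaries 1 and 3, Proposition 2 and Theorem 3 give the announced classification.

THEOREM 4. *Fix $f$ satisfying (A), and fix $h$, $\beta$ and $\gamma$ as in Section 2.*

*a) The Algorithm converges for every admissible $C$ and every $x^0\in X$ if and only if $n\le2$.*

*b) If $F$ is affine, the Algorithm generates a bounded sequence for every admissible $C$ and every $x^0\in X$ if and only if $n\le2$ or the matrix of $F$ is symmetric.*

## 5. Conclusions

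Within the class (A), the cluster point theorem of [2] becomes a convergence theorem in the plane. From dimension three on it cannot be upgraded for any bifunction, so convergence of this method requires stronger assumptions on the constraints.

The negative results concern the iteration (1) and do not say that these problems are hard for every method. Indeed, $X=\mathbb R^n$ in all the examples, so the zero of $F$ is a solution. It would be useful to identify conditions on the constraints that exclude the tightening exploited in Theorem 2 and still allow multiple solutions.

Finally, boundedness is not fully characterized for nonlinear operators that are not gradients when $n\ge3$. Theorem 2 shows that it fails whenever a guiding curve with $\zeta=+\infty$ exists in some affine coordinates. We do not know whether the converse holds.
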